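# A Short Proof of the Inference and Regret Guarantees for Tangential Randomization in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Güçlü and Bose (2024) showed that their linear bandit algorithm TRAiL produces a design matrix whose least eigenvalue is $\Omega(\sqrt t)$ with high probability. They deduced an explicit estimation guarantee and an $\mathcal O(\sqrt T\log T)$ regret bound. We give a short proof of these results. It rests on one observation: the information lost in the projection step is controlled by the fourth moment of the perturbation, whereas the information gained is of the order of its second moment. The proof needs no truncation, no case analysis over directions and no matrix variance estimate, and it shortens the burn-in time by a factor of at least $256n^2$ in dimension $n$. Like the original, it applies the geometric assumptions at the actions that the algorithm selects. We show that the explicit guarantee is false without such a convention, and we remove the convention from the regret bound except in one degenerate case. We also recover the accompanying $\Omega(\sqrt T)$ lower bound by a two-point argument.

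## 1 Introduction

In a linear bandit, a learner picks $a_t$ from a set $\mathcal A\subset\mathbb R^n$ in round $t$ and receives $Y_t=\theta^{\star\top}a_t+\varepsilon_t$, where $\theta^\star\in\Theta$ is unknown and $\varepsilon_t$ is noise. We take $n\ge2$. Write $a^\star(\theta)$ for a maximizer of $\theta^\top a$ over $\mathcal A$. The regret is
$$\mathscr R_{\theta}(T):=\sum_{t=1}^T r_\theta(a_t),\qquad r_\theta(a):=\theta^\top\big(a^\star(\theta)-a\big).$$
For $\lambda>0$, the design matrix and the regularized least squares estimate are
$$V_t:=\lambda I+\sum_{s=1}^t a_sa_s^\top,\qquad \hat\theta_{t+1}:=V_t^{-1}\sum_{s=1}^t a_sY_s .$$

The TRAiL algorithm of Güçlü and Bose (2024), cited below as [GB], takes a random tangential step from the greedy action $a^\star(\hat\theta_t)$ and projects the result onto $\mathcal A$. Its central guarantee, Theorem 6 of [GB], bounds $\|\hat\theta_{t+1}-\theta^\star\|^2$ by an explicit quantity of order $\log(t/\delta)/\sqrt t$.

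The difficulty is the projection. A step of size $\sigma$ contributes information of order $\sigma^2$, and the projection moves the action by order $\sigma^2$. Expanding $a_ta_t^\top$ therefore produces a cross term as large as the quantity to be bounded. To handle it, [GB] truncate the perturbation, solve a secular equation, and treat two classes of directions separately with the help of spherical geometry. They then bound a matrix variance and invoke a modified matrix Freedman inequality.

We avoid the cross term by using $(p-q)^2\ge p^2/2-q^2$. The displacement then enters only through its square, which has order $\sigma^4$ in every direction. Since the increments $a_ta_t^\top$ are positive semidefinite, one supermartingale turns this estimate into a high-probability bound.

To our knowledge, [GB] contains the only earlier proof for TRAiL. The closest later work is Güçlü, Bose and Birge (2026), which treats variants of UCB and Thompson sampling on the sphere through the drift of $1/\operatorname{Tr}V_t^{-1}$. Abeille et al. (2025) and Ben Yahmed et al. (2026) study Thompson sampling and LinUCB, respectively, on smooth strongly convex sets. Walton and Zhang (2020) analyze perturbations of size $t^{-1/4}$ in dynamic pricing, without a projection step.

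Our probabilistic tools are known, and we reprove them in the form needed. The trace-exponential method is due to Ahlswede and Winter (2002). Tropp (2011) gives the adapted matrix Chernoff bound, Howard et al. (2020) give time-uniform versions, and Kannan et al. (2018) use such a bound for greedy contextual bandits. The confidence ellipsoid and its proof are from Abbasi-Yadkori et al. (2011). The route from eigenvalue growth to estimation to regret is that of [GB].

### 1.1 Summary of Contributions

- *Inference.* We prove Theorem 6 of [GB] with a smaller error bound, a shorter burn-in and any $\lambda>0$.
- *Regret.* We derive their Theorem 12 from one inequality that holds on every sample path, with no localization of the estimate.
- *Lower bound.* We prove their Theorem 15 without the van Trees inequality and without their assumptions on the Jacobian of $a^\star$.

### 1.2 Paper Organization

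Section 2 describes the algorithm and the assumptions, and Section 3 relates our statements to those of [GB]. Section 4 contains two geometric lemmas. Sections 5, 6 and 7 treat inference, regret and the lower bound, and Section 8 concludes. The appendices concern the convention mentioned in the abstract, and the main proofs do not use them.

## 2 The Algorithm

Let $\mathcal A=\{x:g(x)\le0\}$ and write $\mathring z:=z/\|z\|$. Starting from a given $\hat\theta_1$, round $t$ of TRAiL proceeds as follows.

1. Compute a greedy action $x_t:=a^\star(\hat\theta_t)\in\partial\mathcal A$ and the unit normal $u_t:=\nabla g(x_t)/\|\nabla g(x_t)\|$.
2. Choose an orthonormal basis $\mu_t^2,\dots,\mu_t^n$ of $u_t^\perp$. Draw $\nu_t^2,\dots,\nu_t^n$ from a law $\mathcal D_t$, independently of each other and of the past. Set $\xi_t:=\sum_{i=2}^n\nu_t^i\mu_t^i$.
3. Play $a_t:=\operatorname{proj}_{\mathcal A}(x_t+\xi_t)$, observe $Y_t$, and compute $\hat\theta_{t+1}$.

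We use the notation
$$P_t:=I-u_tu_t^\top,\qquad \beta_t:=x_t+\xi_t-a_t,\qquad e_t:=\hat\theta_t-\theta^\star .$$
The history through round $t$ is $\mathcal F_t$, and $\mathbb E_t$ is expectation given $\mathcal F_t$. Finally, $\mathcal A^\star:=\{a^\star(\theta):\theta\in\Theta\}$ and $\|z\|_V^2:=z^\top Vz$.

**Assumption 1 (Parameter Space).** $\theta^\star\in\Theta$, and $0<\theta_{\min}\le\|\theta\|\le\theta_{\max}<\infty$ on $\Theta$.

**Assumption 2 (Noise Process).** $\mathbb E[e^{s\varepsilon_t}\mid\mathcal F_{t-1},a_t]\le e^{s^2M^2/2}$ for all real $s$.

**Assumption 3 (Action Set).** The function $g$ is $C^2$ and strongly convex, so $\mathcal A$ is compact and convex. There are positive constants such that, at all points $a$ within distance $m'$ of $\mathcal A^\star$,
$$\|\nabla g(a)\|\ge\nabla_g^{\min},\qquad \nabla^2g(a)\preceq\lambda^\Delta_{\max}I,\qquad a_{\min}\le\|a\|\le a_{\max}.$$
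For $a\in\mathcal A^\star$, the angle between $a$ and $\nabla g(a)$ is at most $\pi/6$.

Put $\varphi_g:=\nabla_g^{\min}/\lambda^\Delta_{\max}$ and $m:=\min\{m',\varphi_g,a_{\min}\}$.

**Assumption 4 (Perturbation).** A sample $\nu\sim\mathcal D_t$ has mean zero, variance $\sigma_t^2:=D/\sqrt t$ and tails $\mathbb P\{|\nu|>y\}\le2e^{-y^2/(2\sigma_t^2)}$. Moreover, $0<D\le m^2/(2n)$.

These conditions follow from Assumptions 1–4 of [GB], with $M$ normalized as in their confidence radius. Their angle bound is less than $\arctan(a_{\min}/(na_{\max}))\le\arctan(1/2)<\pi/6$. They require $D\le\overline m_\varphi^2/(2n\log(2n))$, where $\overline m_\varphi\le a_{\min}$ and
$$\overline m_\varphi^2\le\min\Big\{\tfrac12\varphi_g^2,\ \sqrt{\tfrac14\varphi_g^4+m'^2\varphi_g^2}-\tfrac12\varphi_g^2\Big\}\le\min\{\varphi_g^2,m'^2\}.$$
Thus $\overline m_\varphi\le m$.

Assumption 3 gives bounds only near $\mathcal A^\star$, but [GB] use them in every round. The proof of their Lemma 7 applies the angle bound and their Lemma 3 at $x_t$, and their Lemmas 8, 10 and 11 use $\|a_t\|\le a_{\max}$. We adopt the same reading explicitly.

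**Convention.** In Sections 5 and 6, $x_t\in\mathcal A^\star$ and $\|a_t\|\le a_{\max}$ in every round.

This holds automatically when $\mathcal A^\star=\partial\mathcal A$. Appendix A shows that Theorem 6 of [GB] is false if the convention is dropped. Appendix B proves the regret bound without it whenever $\min_{a\in\mathcal A}\theta^{\star\top}a\ne0$.

## 3 Theoretical Results

For $\delta\in(0,1)$, define
$$\rho_t(\delta):=M\sqrt{n\log\frac{3+3ta_{\max}^2/\lambda}{\delta}}+\sqrt\lambda\,\theta_{\max},\qquad F_0(\delta):=\Big(\frac{252\,a_{\max}^2}{D}\log\frac{3n}{\delta}\Big)^2 .$$

- Theorem 6 of [GB] fixes a particular $\lambda$ and a constant $c_0\in(0,1/2)$. It asserts that, with probability at least $1-2\delta/3$,
$$\|e_{t+1}\|^2\le\frac{2\rho_t(\delta)^2}{Dc_0\sqrt t}\quad\text{for all } t\in[F(\delta),T],\tag{1}$$
where
$$\sqrt{F(\delta)}=\frac{4a_{\max}^2}{3Dc_0}\Big(\frac{768n}{c_0}+2\Big)\log\frac{3n}{\delta}.$$
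Our Theorem 3 gives the bound $4\rho_t(\delta)^2/(D\sqrt t)$ for all $t\ge F_0(\delta)$. Since $c_0<1/2$, we have $4<2/c_0$ and $\sqrt{F/F_0}\ge4096n/252>16n$. Hence Theorem 3 implies (1).

- Theorem 7 is the regret bound $\mathbb P\{\mathscr R_{\theta^\star}(T)\le C\sqrt T\log T\}\ge1-1/T$.

- Theorem 8 is the minimax lower bound of order $\sqrt{T/\mathscr I_\varepsilon}$, where $\mathscr I_\varepsilon$ is the Fisher information of the noise.

We quote two classical inequalities. The *Golden–Thompson inequality* states that $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$ for real symmetric $X,Y$ (Bhatia, 1997, Section IX.3). *Ville's inequality* states that a nonnegative supermartingale satisfies $\mathbb P\{\sup_tZ_t\ge z\}\le\mathbb E Z_0/z$ for $z>0$ (see Howard et al., 2020).

## 4 Geometric Properties of the Action Set

On $\mathcal A^\star$ we have $g=0$ and $\nabla g\ne0$, so $\min g<0$. By convexity, $\nabla g$ vanishes nowhere on $\partial\mathcal A$, and the outward normals at $x\in\partial\mathcal A$ are the nonnegative multiples of $\nabla g(x)$. In particular, $\theta$ is such a multiple of $\nabla g(a^\star(\theta))$, and $P_t\hat\theta_t=0$.

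The first lemma is a version of Lemma 3 of [GB] that holds for steps of every length. This makes truncation unnecessary.

**Lemma 1.** *Under Assumption 3, if $x\in\mathcal A^\star$ and $\xi\perp\nabla g(x)$, then $\operatorname{dist}(x+\xi,\mathcal A)\le\|\xi\|^2/m$.*

*Proof.* Let $a:=\operatorname{proj}_{\mathcal A}(x+\xi)$ and $\beta:=x+\xi-a$. Since $x\in\mathcal A$, both $\|\beta\|$ and $\|a-x\|$ are at most $\|\xi\|$. We may therefore assume $\|\xi\|<m$ and $\beta\ne0$. Then $g(a)=0$ and $\beta$ is a positive multiple of $\nabla g(a)$. Convexity at $a$ and Taylor's theorem at $x$ give
$$\nabla_g^{\min}\|\beta\|\le\nabla g(a)^\top\beta\le g(x+\xi)\le\tfrac12\lambda_{\max}^\Delta\|\xi\|^2 .$$
The claim follows because $m\le\varphi_g$. ∎

The second lemma is a standard property of strongly convex sets; see, for example, Huang et al. (2017). It is not needed for inference.

**Lemma 2.** *Under Assumptions 1 and 3, there is $c_1>0$ such that $r_\theta(a)\ge c_1\|a-a^\star(\theta)\|^2$ for all $\theta\in\Theta$ and $a\in\mathcal A$.*

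*Proof.* Let $\omega$ be the strong convexity modulus of $g$, and let $x:=a^\star(\theta)$. Then
$$0\ge g(a)\ge\nabla g(x)^\top(a-x)+\frac\omega2\|a-x\|^2=-\frac{\|\nabla g(x)\|}{\|\theta\|}\,r_\theta(a)+\frac\omega2\|a-x\|^2 .$$
Take $c_1:=\omega\theta_{\min}/(2\max_{\mathcal A}\|\nabla g\|)$. ∎

## 5 Analysis of Guaranteed Inference

**Theorem 3.** *Under Assumptions 1–4 and the Convention, let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-2\delta/3$, for all $t\ge F_0(\delta)$,*
$$\lambda_{\min}(V_t)\ge\frac{D\sqrt t}{4}\qquad\text{and}\qquad\|\hat\theta_{t+1}-\theta^\star\|^2\le\frac{4\rho_t(\delta)^2}{D\sqrt t}.$$

Lemma 4 bounds the expected information gained in one round, and it is the only step specific to TRAiL. Lemmas 5 and 6 are the two known concentration bounds credited in Section 1.

**Lemma 4.** *In the setting of Theorem 3,* $\ \mathbb E_{t-1}[a_ta_t^\top]\succeq\sigma_t^2\big(\tfrac14-\tfrac{2n}{\sqrt t}\big)I$.

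*Proof.* For $z\in\mathbb R^n$, apply $(p-q)^2\ge p^2/2-q^2$ with $p=z^\top(x_t+\xi_t)$ and $q=z^\top\beta_t$. Given $\mathcal F_{t-1}$, the vector $\xi_t$ has mean zero and covariance $\sigma_t^2P_t$. Hence
$$\mathbb E_{t-1}[a_ta_t^\top]\succeq\tfrac12\big(x_tx_t^\top+\sigma_t^2P_t\big)-\mathbb E_{t-1}\big[\|\beta_t\|^2\big]\,I.\tag{2}$$

Let $\alpha$ be the angle between $x_t$ and $u_t$. The matrix $\mathring x_t\mathring x_t^\top-u_tu_t^\top$ has rank at most two, trace zero and squared Frobenius norm $2\sin^2\alpha$. Its least eigenvalue is therefore $-\sin\alpha$, and so
$$x_tx_t^\top+\sigma_t^2P_t\succeq\min\{\|x_t\|^2,\sigma_t^2\}\,(1-\sin\alpha)\,I.\tag{3}$$
The right side is at least $\frac12\sigma_t^2I$, since $\sigma_t\le a_{\min}\le\|x_t\|$ and $\alpha\le\pi/6$.

For $\nu\sim\mathcal D_t$, the tail bound gives $\mathbb E\nu^4\le\int_0^\infty8y^3e^{-y^2/(2\sigma_t^2)}dy=16\sigma_t^4$. By Lemma 1 and $D\le m^2/(2n)$,
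$$\mathbb E_{t-1}\|\beta_t\|^2\le\frac{\mathbb E_{t-1}\|\xi_t\|^4}{m^2}\le\frac{16(n-1)+(n-1)(n-2)}{m^2}\,\sigma_t^4\le\frac{4n^2\sigma_t^4}{m^2}\le\frac{2n\sigma_t^2}{\sqrt t}.$$
Substituting both estimates in (2) proves the lemma. ∎

**Lemma 5.** *Let $(a_t)$ be adapted with $\|a_t\|^2\le L$. Suppose $\mathbb E_{t-1}[a_ta_t^\top]\succeq\kappa_tI$, where $\kappa_t$ is real, bounded and $\mathcal F_{t-1}$-measurable. With probability at least $1-\delta/3$, for all $t$,*
$$\lambda_{\min}(V_t)\ge\frac58\sum_{s=1}^t\kappa_s-L\log\frac{3n}\delta .$$

*Proof.* Put $W_t:=e^{-V_t/L}$. The Golden–Thompson inequality and the bound $e^{-y}\le1-\frac58y$ on $[0,1]$ give
$$\mathbb E_{t-1}\operatorname{Tr}W_t\le\operatorname{Tr}\Big(W_{t-1}\,\mathbb E_{t-1}\big[I-\tfrac5{8L}a_ta_t^\top\big]\Big)\le e^{-5\kappa_t/(8L)}\operatorname{Tr}W_{t-1}.$$
Thus $Z_t:=\exp\big(\frac5{8L}\sum_{s\le t}\kappa_s\big)\operatorname{Tr}W_t$ is a nonnegative supermartingale with $Z_0\le n$. By Ville's inequality, it stays below $3n/\delta$ with probability at least $1-\delta/3$. Now use $\operatorname{Tr}W_t\ge e^{-\lambda_{\min}(V_t)/L}$ and take logarithms. ∎

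**Lemma 6** (Abbasi-Yadkori et al., 2011)**.** *Under Assumptions 1 and 2, suppose $\|a_t\|\le a_{\max}$ for all $t$. With probability at least $1-\delta/3$, we have $\|e_{t+1}\|_{V_t}\le\rho_t(\delta)$ for all $t\ge1$.*

*Proof.* Let $S_t:=\sum_{s\le t}a_s\varepsilon_s$. For each $v\in\mathbb R^n$, the process $\exp\big(v^\top S_t/M-\frac12v^\top(V_t-\lambda I)v\big)$ is a supermartingale starting at $1$. So is its average over $v\sim\mathcal N(0,I/\lambda)$, which equals
$$\det(V_t/\lambda)^{-1/2}\exp\big(\|S_t\|^2_{V_t^{-1}}/(2M^2)\big).$$
With probability at least $1-\delta/3$, this average stays below $3/\delta$. On that event,
$$\|S_t\|_{V_t^{-1}}^2\le M^2\big(2\log(3/\delta)+n\log(1+ta_{\max}^2/\lambda)\big).$$
Conclude using $n\ge2$ and $\|e_{t+1}\|_{V_t}=\|S_t-\lambda\theta^\star\|_{V_t^{-1}}\le\|S_t\|_{V_t^{-1}}+\sqrt\lambda\,\theta_{\max}$. ∎

*Proof of Theorem 3.* By Lemma 4, we may apply Lemma 5 with $L=a_{\max}^2$, taking $\kappa_s=\frac29\sigma_s^2$ for $s\ge(72n)^2$ and $\kappa_s=0$ otherwise. Comparison with an integral gives $\sum_{s\le t}\kappa_s\ge\frac49D(\sqrt t-72n)$.

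Let $\ell:=\log(3n/\delta)$. Since $\ell\ge\log6>5/3$, we have $20nD\le10a_{\max}^2\le6a_{\max}^2\ell$. Hence, with probability at least $1-\delta/3$, for all $t$,
$$\lambda_{\min}(V_t)\ge\tfrac5{18}D\sqrt t-20nD-a_{\max}^2\ell\ge\tfrac14D\sqrt t+\tfrac1{36}\big(D\sqrt t-252\,a_{\max}^2\ell\big).$$
The last bracket is nonnegative for $t\ge F_0(\delta)$. Lemma 6 and the inequality $\lambda_{\min}(V_t)\|e_{t+1}\|^2\le\|e_{t+1}\|_{V_t}^2$ give the second claim. ∎

## 6 Regret Analysis

**Theorem 7.** *Under Assumptions 1–4 and the Convention, let $\lambda>0$. There is a constant $C$, independent of $T$, such that for all large $T$,*
$$\mathbb P\{\mathscr R_{\theta^\star}(T)\le C\sqrt T\log T\}\ge1-1/T.$$

*Proof.* Let $d_t:=a^\star(\theta^\star)-x_t$. Since $x_t$ is greedy, $\hat\theta_t^\top d_t\le0$. With Lemma 2, this gives
$$c_1\|d_t\|^2\le r_{\theta^\star}(x_t)\le-e_t^\top d_t\le\|e_t\|\|d_t\|,$$
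and hence $r_{\theta^\star}(x_t)\le\|e_t\|^2/c_1$. Using $\hat\theta_t^\top\xi_t=0$ and Lemma 1, we obtain
$$r_{\theta^\star}(a_t)=r_{\theta^\star}(x_t)+e_t^\top\xi_t+\theta^{\star\top}\beta_t\le\Big(\frac1{c_1}+\frac12\Big)\|e_t\|^2+\Big(\frac{\theta_{\max}}m+\frac12\Big)\|\xi_t\|^2.\tag{4}$$

Let $N:=\lceil\sqrt T\rceil$, which exceeds $F_0(1/T)$ for large $T$. Outside an event of probability at most $2/(3T)$, Theorem 3 gives $\|e_t\|^2=\mathcal O(\log T/\sqrt t)$ uniformly for $N<t\le T$.

By a union bound, outside an event of probability at most $1/(4T)$, we have $(\nu_t^i)^2\le2\sigma_t^2\log(8nT^2)$ for all $i$ and all $t\le T$. In that case $\|\xi_t\|^2=\mathcal O(\log T/\sqrt t)$ as well.

Summing (4) over $N<t\le T$ gives $\mathcal O(\sqrt T\log T)$. The first $N$ rounds cost at most $N\theta_{\max}\operatorname{diam}\mathcal A$. ∎

## 7 A Universal Lower Bound on Regret

The lower bound of [GB] is proved with a prior density on $\Theta$, which presupposes that $\Theta$ has an interior point. We keep that requirement and their condition on the noise.

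**Assumption 5 (Regularity Conditions).** The set $\Theta$ has an interior point. Each $\varepsilon_t$ is independent of the past and of $a_t$, and has an absolutely continuous density $p$ with $\mathscr I_\varepsilon:=\int(p')^2/p\in(0,\infty)$.

We use Le Cam's two-point method. The stopping device is adapted from Lattimore and Szepesvári (2020, Chapter 24). Perturbing the parameter in a direction about which the optimal action reveals little is also the idea in Banerjee et al. (2023) and [GB].

**Theorem 8.** *Under Assumptions 1, 3 and 5, there is $c>0$, depending only on $\mathcal A$ and $\Theta$, such that for all large $T$ and every policy $\pi$,*
$$\sup_{\theta\in\Theta}\mathbb E_\theta^\pi[\mathscr R_\theta(T)]\ge c\sqrt{T/\mathscr I_\varepsilon}.$$

*Proof.* Fix an interior point $\theta_0$ of $\Theta$, let $a_0:=a^\star(\theta_0)$, and pick a unit vector $z\perp a_0$. Set
$$B:=\sqrt{T/\mathscr I_\varepsilon},\qquad c_2:=\frac{3m}{16\theta_{\max}},\qquad\tau:=\sqrt{\frac{2B}{c_2T}},\qquad\theta_1:=\theta_0+\tau z .$$
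For large $T$ we have $\theta_1\in\Theta$. Let $Q_t:=\sum_{s\le t}(z^\top a_s)^2$ and $E:=\{\tau^2\mathscr I_\varepsilon Q_T\le1\}$.

*Step 1: each outcome is costly for one of the two parameters.* Lemma 2 gives $\mathscr R_{\theta_0}(T)\ge c_1Q_T$. On $E^c$, this is at least $c_1c_2B/2$.

Let $w$ be the projection of $z$ onto $\theta_0^\perp$. The angle between $a_0$ and $\theta_0$ is at most $\pi/6$, so $\|w\|^2\ge3/4$. Applying Lemma 1 to $a_0+sw$ with $s=m\tau/(2\theta_{\max})$ gives
$$\max_{a\in\mathcal A}\theta_1^\top a\ge\theta_0^\top a_0+\|w\|^2\big(\tau s-\theta_{\max}s^2/m\big)\ge\theta_0^\top a_0+c_2\tau^2 .$$
Hence $r_{\theta_1}(a)\ge c_2\tau^2-\tau z^\top a$ for all $a\in\mathcal A$. On $E$, the Cauchy–Schwarz inequality then gives $\mathscr R_{\theta_1}(T)\ge2B-\tau\sqrt{TQ_T}\ge B$.

*Step 2: $|\mathbb P_{\theta_0}(E)-\mathbb P_{\theta_1}(E)|\le1/2$.* By conditioning on its internal randomness, we may assume that $\pi$ is deterministic. Modify $\pi$ to play $a_0$ from the first round in which its proposed action would make $\tau^2\mathscr I_\varepsilon Q_t>1$. Under either parameter, the probability of no switch by time $T$ equals the original probability of $E$. Since $z^\top a_0=0$, the modified policy satisfies $\tau^2\mathscr I_\varepsilon Q_T\le1$ on every path.

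The affinity of two densities $f,\tilde f$ is $\int(f\tilde f)^{1/2}$. For a shift by $h$, the Cauchy–Schwarz inequality gives
$$1-\int\sqrt{p(y)p(y-h)}\,dy=\frac12\int\Big(\int_{y-h}^y(\sqrt p)'\Big)^2dy\le\frac{h^2\mathscr I_\varepsilon}8 .$$
Given the past, the two laws of $Y_t$ thus have affinity at least $1-q_t$, where $q_t:=\tau^2\mathscr I_\varepsilon(z^\top a_t)^2/8$.

If $\sum_tq_t\le b\le1$ on every path, then the two joint laws have affinity at least $1-b$. This follows by induction on the horizon: condition on $Y_1$ and use $(1-q_1)(1-b+q_1)\ge1-b$. Here $b=1/8$. By Cauchy–Schwarz once more, the total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$.

By Step 2, one of $\mathbb P_{\theta_0}(E^c)$ and $\mathbb P_{\theta_1}(E)$ is at least $1/4$. Regret is nonnegative, so Step 1 proves the theorem with $c=\frac14\min\{1,c_1c_2/2\}$. ∎

## 8 Conclusions and Future Work

The guarantees for TRAiL follow from inequality (2), which compares the information in the played action with that in the unprojected action, up to a fourth-moment error. One case is covered neither here nor by the argument of [GB]: the Convention fails and the worst action has mean reward exactly zero. We do not know whether the regret bound holds with probability $1-1/T$ in that case.

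## Appendix A. The Explicit Guarantee Fails Without the Convention

Take $n=2$, $\Theta=\{(1,0)\}$, $\hat\theta_1=(0,1)$, standard normal noise and Gaussian perturbations. For $K>1$, let
$$g(y)=y_1^2+(y_2-0.1)^2/K^2-1 .$$
Then $\mathcal A^\star=\{(1,0.1)\}$. Read locally, Assumption 3 of [GB] holds for every $K$ with $m'=0.01$, $a_{\min}=0.9$, $a_{\max}=1.1$, $\nabla_g^{\min}=1$, $\lambda_{\max}^\Delta=2$ and angle bound $0.2$. Their lower bound on the Hessian depends on $K$, but it does not enter (1). Thus $D$, $\lambda$, $c_0$, $F$ and $\rho_t$ can be fixed independently of $K$.

Use the same variables $\varepsilon_t$ and $\nu_t^i$ for all $K$, and let $K\to\infty$. Put $J:=\operatorname{diag}(1,K)$, $b_t:=J^{-1}a_t$ and $\vartheta_t:=J\hat\theta_t$. Then $b_t$ lies in the unit disc centered at $(0,0.1/K)$, and
$$J^{-1}x_t=(0,0.1/K)+\mathring\vartheta_t,\qquad\vartheta_{t+1}=\Big(\lambda J^{-2}+\sum_{s\le t}b_sb_s^\top\Big)^{-1}\sum_{s\le t}b_sY_s .$$

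Suppose that $\mathring\vartheta_s\to(0,\eta_s)$ with $\eta_s\in\{\pm1\}$ for all $s\le t$. This holds for $t=1$. Since $\|a_s-x_s\|\le\|\xi_s\|$, which does not depend on $K$, the second coordinate of $b_s$ tends to $\eta_s$. Membership in the disc forces $b_s\to(0,\eta_s)$, and hence $Y_s\to\varepsilon_s$. Therefore
$$\vartheta_{t+1}\to\Big(0,\ t^{-1}\sum_{s\le t}\eta_s\varepsilon_s\Big).$$
Almost surely this limit is nonzero for every choice of signs, so the induction continues.

It follows that $\hat\theta_{t+1}\to0$ and $\|e_{t+1}\|\to1$ almost surely, for each fixed $t$. Fix $\delta$, and choose $t=T\ge F(\delta)$ so that the right side of (1) is below $1/2$. The probability of (1) then tends to zero as $K\to\infty$.

## Appendix B. Regret Without the Convention

**Proposition 9.** *Suppose that Assumptions 1–4 hold and that $\min_{a\in\mathcal A}\theta^{\star\top}a\ne0$. Then the conclusion of Theorem 7 holds without the Convention.*

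*Proof.* The letters $c,C$ denote positive constants that do not depend on $t$ or $T$ and may change from line to line. By compactness, the proof of Lemma 1 applies at every $x\in\partial\mathcal A$ with a smaller $m$. Hence (4) remains valid, and (2) gives
$$\mathbb E_{t-1}[a_ta_t^\top]\succeq\tfrac12(x_tx_t^\top+\sigma_t^2P_t)-(C/t)I.\tag{5}$$
We use Lemmas 5 and 6 with $\delta=3/(4T)$ and with $\max_{\mathcal A}\|a\|$ as the bound on the actions.

For $x\in\partial\mathcal A$ with unit normal $u$, consider $\max\{|x^\top u|,\|(I-uu^\top)\theta^\star\|\}$. This continuous function can vanish only if $\theta^{\star\top}x=0$ and $x$ maximizes or minimizes $\theta^{\star\top}a$ over $\mathcal A$. Assumption 3 excludes the maximizer, and our hypothesis excludes the minimizer. The function is therefore bounded below by some $\eta>0$.

Call round $t$ *good* if $|x_t^\top u_t|\ge\eta$, and *bad* otherwise. By (3) and (5), Lemma 5 applies with $\kappa_t=c\sigma_t^2\mathbf 1\{t\text{ good}\}-C/t$. On its event,
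$$\lambda_{\min}(V_t)\ge c\sum_{s\le t,\ s\text{ good}}\sigma_s^2-C\log T\qquad(t\le T).\tag{6}$$

In a bad round $t$ with $2\le t\le T$, on the event of Lemma 6,
$$\eta^2\le\|P_t\theta^\star\|^2=\|P_te_t\|^2\le\|e_t\|_{V_{t-1}}^2\operatorname{Tr}(P_tV_{t-1}^{-1})\le C\log T\,\operatorname{Tr}(P_tV_{t-1}^{-1}).$$
Put $w_t:=a_t^\top V_{t-1}^{-1}a_t$. Together with (5), the last display gives $\sigma_t^2\le C\log T\,(\mathbb E_{t-1}w_t+1/t)$ in each such round.

We sum these terms by the usual elliptical potential argument. Since $w_t$ is bounded,
$$\det V_{t-1}/\det V_t=(1+w_t)^{-1}\le1-cw_t.$$
Thus $\exp\big(c\sum_{s\le t}\mathbb E_{s-1}w_s\big)/\det(V_t/\lambda)$ is a supermartingale starting at $1$. Because $\log\det(V_T/\lambda)\le C\log T$, Ville's inequality gives $\sum_{t\le T}\mathbb E_{t-1}w_t\le C\log T$ with probability at least $1-1/(4T)$. The bad rounds then contribute at most $C\log^2T$ to $\sum_{t\le T}\sigma_t^2$.

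The three events hold together with probability at least $1-3/(4T)$. On their intersection, (6) gives $\lambda_{\min}(V_t)\ge c\sqrt t-C\log^2T$ for all $t\le T$. For large $T$, Lemma 6 then yields $\|e_t\|^2\le C\log T/\sqrt t$ for $\lceil\sqrt T\rceil<t\le T$. The last two paragraphs of the proof of Theorem 7 now apply unchanged. ∎
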